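# Real-Time Spatiotemporal Tubes for Socially Aware Multi-Agent Systems: An Order-Optimal Packing Condition and Speed Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $n_a\ge2$ agents with unknown strict-feedback dynamics and outputs in $\mathbb R^n$, $n\ge2$. Each agent expresses its willingness to yield through a *corridor*: a ball whose center and radius change at speed at most $V$ and are revealed online. Disjoint tubes of radius $r$ fit inside the corridors only if no ball of radius $S$ ever contains more than $(S/r)^n$ corridors. We prove that this condition is also sufficient once $r$ is multiplied by a dimensional constant. A deterministic causal rule then produces tubes of speed $O(V\log n_a)$, and the logarithm is necessary in the worst case, even offline.

We apply this result to prescribed-time reach-avoid-stay tasks with separated starts and targets, among separated ball obstacles that move unpredictably at bounded speed. The tube radius is independent of $n_a$. When clearances are at least of the order of the largest obstacle radius $R$, the agent of social rank $q$ stays within $O(R+rq^{1/n})$ of its own plan. This is optimal up to a constant for all ranks simultaneously.

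## 1 Introduction

A spatiotemporal tube (STT) is a moving safe region in which a model-free controller can confine an uncertain system. For a team, the main difficulty is to generate tubes that remain disjoint and arrive on time. The designs in [2, 3] do this offline, and [4] gives a real-time design for one agent.

The closest work is that of Upadhyay, Das and Jagtap [1]. They generate multi-agent tubes online and weight the repulsion between tubes by social awareness indices. Their Theorem 3.1 states that the tubes arrive on time, avoid obstacles, remain disjoint and keep a positive radius. However, its Assumption 4 concerns the closed-loop trajectory: the tube center must be clear of the obstacles at the deadline. The theorem also gives no explicit speed bound, and its conclusions are the same for egoistic and altruistic agents.

Other work addresses parts of this problem. Weighted Voronoi cells [5] and responsibility allocation for barrier functions [6] divide the instantaneous avoidance effort. Finite-time deconfliction is proved in [7] for generic conflicts that can be resolved by changing speed along fixed paths. Matveev, Hoy and Savkin [8] treat one robot among unpredictable obstacles. Demaine et al. [9] reconfigure separated discs in the obstacle-free plane in time proportional to the largest start-to-target distance. Their algorithm is offline and works at that single length scale. Li, Zhang and Zardini [10] convert valid lattice plans into dynamically feasible trajectories. To our knowledge, no earlier result characterizes which individual, time-varying deviation limits a team can respect, or the speed needed to respect them.

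Our contributions are as follows.

- **A feasibility condition that is sharp up to a constant.** For Lipschitz ball corridors, an instantaneous packing condition suffices for causal tube synthesis at speed $O(V\log n_a)$ (Theorem 3.6). The condition is necessary up to a dimensional constant (Proposition 5.1).
- **A matching speed bound.** Some corridors satisfying the condition force speed $\Omega(V\log n_a)$ (Theorem 5.2).
- **Reach-avoid-stay with a social guarantee.** We obtain the four conclusions of [1, Theorem 3.1] from clearance and speed conditions on the task alone. We add an explicit speed bound and a deviation bound determined by social rank (Theorem 3.7). A closed-form controller transfers containment to the unknown systems (Theorem 4.1).

The construction uses a common clock and local message exchange, which is more coordination than the vector field in [1] requires. We also assume a gap between obstacles, which [1] does not. Some restriction on obstacles is unavoidable, since overlapping balls can enclose an agent forever.

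## 2 Preliminaries and Problem Formulation

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean norm, $|\cdot|$ for the maximum norm, $\mathcal B(x,\rho)$ for a closed Euclidean ball, and $a_+=\max\{a,0\}$. Logarithms have base two. The letter $C$ denotes positive constants that depend only on $n$ and may change between occurrences. A rule is *causal* if its output at time $t$ depends only on data up to time $t$.

### 2.2 System Definition

There are $n_a\ge2$ agents. Omitting the agent index, each has dynamics

$$\dot x_z=f_z(x_1,\dots,x_z)+g_z(x_1,\dots,x_z)x_{z+1}+w_z,\qquad z=1,\dots,N,\tag{1}$$

with $x_z\in\mathbb R^n$, $n\ge2$, input $u=x_{N+1}$ and output $y=x_1$.

**Assumption 1.** The unknown functions $f_z,g_z$ are locally Lipschitz. The symmetric part of $g_z$ is at least $\underline gI$ for some unknown $\underline g>0$. The disturbances $w_z$ are measurable and bounded.

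### 2.3 Social Ranks and Corridors

As in [1], agent $k$ has a social awareness index $s_k\in(0,1)$, with smaller values indicating more egoistic agents. Its *social rank* is

$$q_k=\#\{l:s_l\le s_k\}.$$

**Definition 2.1.** A *$V$-corridor* is a moving ball $W_k(t)=\mathcal B(p_k(t),\delta_k(t))$ with $p_k$ and $\delta_k>0$ both $V$-Lipschitz, where $V>0$. We call $p_k$ the *plan* of agent $k$. A family of corridors is *$\rho$-packed* if, for all $t,x,S$,

$$\#\{k:W_k(t)\subseteq\mathcal B(x,S)\}\le(S/\rho)^n.\tag{2}$$

Packed corridors may overlap, and all their centers may coincide.

### 2.4 Problem Formulation

The temporal reach-avoid-stay (TRAS) task requires agent $k$ to start in $\mathbf S_k$ and to lie in $\mathbf T_k$ for all $t\ge t_k$. It must always avoid the other agents and the unsafe set

$$\mathbf U(t)=\bigcup_{j=1}^{n_o}\mathcal B(o_j(t),R_j(t)).$$

Let $\xi_k=y_k(0)$ and choose target points $\eta_k$.

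**Assumption 2.** There are known constants $V,\gamma>0$ and $R\ge0$ with the following properties.

1. The functions $o_j,R_j$ are $V$-Lipschitz and $0\le R_j\le R$. Distinct obstacles are always at distance at least $\gamma$.
2. The points $\xi_k$ are at distance at least $\gamma$ from each other and from $\mathbf U(0)$. Also $\mathcal B(\xi_k,\gamma/2)\subseteq\mathbf S_k$.
3. The points $\eta_k$ are at distance at least $\gamma$ from each other, and $\operatorname{dist}(\eta_k,\mathbf U(t))\ge\gamma$ for $t\ge t_k$. Also $\mathcal B(\eta_k,\gamma/2)\subseteq\mathbf T_k$.
4. Agent $k$ has a $V$-Lipschitz plan with $p_k(0)=\xi_k$ and $p_k(t)=\eta_k$ for $t\ge t_k$.

Plans may pass through obstacles and through each other. Straight lines qualify whenever $Vt_k\ge\|\eta_k-\xi_k\|$.

**Problem 2.2.** Causally construct disjoint tubes $\Gamma_k(t)=\mathcal B(c_k(t),r)$ inside given corridors. Use them to solve the TRAS task under Assumptions 1 and 2, with explicit bounds on speed and on each agent's deviation from its plan.

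## 3 Designing Spatiotemporal Tubes

At a fixed time, (2) is a Carleson packing condition, and space can be allocated from the smallest scale upward, as in the equivalence of Carleson and sparse families [11]. Our task is to maintain such an allocation while every scale moves.

We first construct a fractional allocation with controlled flux. We then make labeled agents follow it on a coarse lattice, refine the lattice, and convert the walks into tubes.

### 3.1 Preliminaries of STT Design

A *walk* on $\mathbb Z^n$ stays in place or moves to one of its $2n$ neighbors at each step. The *load* of a family of walks is the largest number that occupy one site at one time. A cube of side $\ell$ has $\ell^n$ sites. It contains a point $p\in\mathbb R^n$ if it contains $\lfloor p\rfloor$.

The first lemma is a bounded-load version of the tiling argument in [9].

**Lemma 3.1.** Suppose each site is the origin of at most $K$ agents and the destination of at most $K$ agents. Suppose every displacement has maximum norm at most $L\in\mathbb N$. Then the agents can reach their destinations in $8nL$ steps with load at most $2^nK$, each staying within distance $4L$ of its origin in that norm.

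*Proof.* Take the $2^n$ tilings by cubes of side $4L$ with shifts in $\{0,2L\}^n$. Assign each agent to a tile containing both its endpoints. Within a tile, König's edge-coloring theorem splits the origin–destination multigraph into $K$ matchings. Extend each matching to a permutation of the tile.

Let $\operatorname{rt}(G)$ be the number of rounds of disjoint neighbor swaps needed to realize any permutation of a graph $G$. By [12], a path with $\ell$ vertices has $\operatorname{rt}\le\ell$, and $\operatorname{rt}(G\times G')\le2\operatorname{rt}(G)+\operatorname{rt}(G')$ for Cartesian products. Each of our permutations therefore takes at most $4(2n-1)L$ steps. Run them all simultaneously. ∎

A *flow* is a nonnegative function $H(x,y)$ on ordered pairs of neighbors. Set

$$\operatorname{out}H(x)=\sum_yH(x,y),\qquad DH(x)=\sum_y\big(H(y,x)-H(x,y)\big),$$

$$\widehat H(x)=\sum_y\big(H(y,x)+H(x,y)\big),\qquad(\alpha H)(x,y)=\alpha(x)H(x,y).$$

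For $L$ a power of two, we use the Morrey-type norm

$$\|f\|_L=\sup\Big\{(\ell/L)^{1/2}\,\ell^{-n}\sum_{x\in P}|f(x)|:\ P\text{ a cube of side }\ell\le L\Big\}.$$

It satisfies $\|f\|_L\le\sup|f|$. The average of $|f|$ over any cube of side at least $L$ is at most $2^n\|f\|_L$. Hence $\|\cdot\|_L$ and $\|\cdot\|_{2L}$ agree within a factor $2^n$.

**Lemma 3.2.** Let $f$ have zero sum and be supported in a cube $P$ whose side is a power of two and at most $CL$. Then $f=Db$ for a flow $b$ inside $P$ with $b\le CL\|f\|_L$.

*Proof.* First consider a zero-sum function bounded by $\beta$ on a cube of side $\ell$. Average out its coordinates one at a time. Each successive difference is bounded by $2\beta$ and has zero sum on every line in the corresponding direction. Partial sums along those lines, oriented by sign, give a flow bounded by $2\beta\ell$.

Now let $E_i$ average over the cubes of side $2^i$ in the dyadic subdivision of $P$. Then $f=\sum_{i\ge1}(E_{i-1}f-E_if)$. On each cube of side $2^i$, the $i$th term has zero sum and is bounded by $C(L/2^i)^{1/2}\|f\|_L$. Apply the first paragraph and use $\sum_{2^i\le CL}2^i(L/2^i)^{1/2}\le CL$. ∎

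In Sections 3.2–3.4, time is an integer. Quantities without a time argument are evaluated at $t$, a superscript $+$ means time $t+1$, and $\Delta f=f^+-f$. Sequences $(p_k,\delta_k)$ are *$(J,\varepsilon)$-admissible* if $|\Delta p_k|,|\Delta\delta_k|\le\varepsilon$ and

$$\#\{k:\delta_k\le S,\ |p_k-x|\le S\}\le JS^n\quad\text{for all }t,x,S.\tag{3}$$

### 3.2 Sharing Free Space Across Scales

In this subsection and the next, $J$ is an integer and the data are $(J,\varepsilon)$-admissible with $2\le\delta_k\le2^{J-2}$. Level $j\in\{0,\dots,J-1\}$ has scale $L_j=2^j$. We write $L=L_j$ when the level is clear. The weights

$$\lambda_{kj}=(2-|j-\log\delta_k|)_+$$

satisfy $\sum_j\lambda_{kj}=4$.

A *level-$j$ bump* of width $a\in\{1,4\}$ is a function

$$\varphi(x)=\min\{1,(a+1-|x-p|/L)_+\}$$

whose center $p$ moves by at most $\varepsilon$ per step. Let $\varphi_{kj}$ be the bump of width $4$ centered at $p_k$.

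We define the *free capacity* $h_j$ recursively, starting from $h_0=MJ$ for a large constant $M$. For a level-$j$ bump, put

$$Z=\sum_x\varphi h_j,\qquad\alpha=\varphi/Z,\qquad\pi=\alpha h_j.$$

Write $\alpha_{kj},\pi_{kj}$ for these quantities when $\varphi=\varphi_{kj}$, and set

$$A_j=\sum_k\lambda_{kj}\alpha_{kj},\qquad h_{j+1}=(1-A_j)h_j+1.\tag{4}$$

Thus agents with wide corridors reserve space in proportion to what narrower corridors have left. The added unit in (4) keeps room for traffic through crowded sites.

**Lemma 3.3.** There is $M=M(n)$ such that the following hold if $\varepsilon\le1/(MJ)$.

(a) We have $0<h_j\le2MJ$, $0\le A_j\le1$ and $\sum_jA_jh_j\le2MJ$. Every level-$j$ bump satisfies $MJL^n/2\le Z\le CMJL^n$.

(b) At each step there is a flow $H_j$, determined by the data at $t$ and $t+1$, with $\operatorname{out}H_j\le h_j$ and the following property. For every level-$j$ bump,

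$$\Delta\pi=D(\alpha H_j)+\zeta,\qquad\sum_x\zeta=0,\qquad\|\zeta\|_L\le\frac{C}{MJL^{n+1}},\tag{5}$$

where $\zeta$ is supported within distance one of $\operatorname{supp}\varphi\cup\operatorname{supp}\varphi^+$.

*Proof.* All constants in this proof are independent of $M$ and $j$.

(a) We use induction on $j$. By (4),

$$h_j=MJ+j-\sum_{i<j}\sum_k\lambda_{ki}\pi_{ki}.$$

By (3), at most $CJL^n$ agents contribute to the last sum on a given cube of side $L$. Each contributes total mass at most $4$. Every bump equals one on such a cube, so $Z\ge(M-C)JL^n\ge MJL^n/2$ for large $M$. The upper bounds on $h_j$ and $Z$ are immediate.

Another use of (3) gives $A_j\le C/M\le1$, so $h_{j+1}\ge1$. Finally, $\sum_jA_jh_j=MJ+J-h_J\le2MJ$.

(b) We construct flows $H_j$ and residuals $e_j$ such that

$$\Delta h_j=DH_j+e_j,\quad\operatorname{out}H_j\le h_j,\quad\|\widehat H_j\|_L\le1,\quad\|e_j\|_L\le1/L.\tag{6}$$

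Start with $H_0=0$ and $e_0=0$.

**Step 1: (6) implies (5).** We have

$$\Delta Z=\sum_x(\Delta\varphi)h_j^++\sum_x\varphi\,DH_j+\sum_x\varphi e_j.$$

Each term has absolute value at most $CL^{n-1}$. For the first, use $|\Delta\varphi|\le\varepsilon/L$. For the second, sum by parts and use that $\varphi$ is $1/L$-Lipschitz. For the third, use the bound on $e_j$. By (a), it follows that

$$|\Delta\alpha|\le C(MJ)^{-2}L^{-n-1}.$$

Expanding $\Delta\pi=\alpha\Delta h_j+(\Delta\alpha)h_j^+$ gives the identity in (5), with

$$\zeta(x)=\alpha(x)e_j(x)+\Delta\alpha(x)\,h_j^+(x)-\sum_y\big(\alpha(y)-\alpha(x)\big)H_j(y,x).$$

Each of these terms has the stated support and norm. The sum of $\zeta$ is zero because $\pi$ and $\pi^+$ both have mass one.

**Step 2: Constructing the next flow.** Applying (5) to $\varphi_{kj}$ gives

$$\Delta(\lambda_{kj}\pi_{kj})=D(\lambda_{kj}\alpha_{kj}H_j)+\zeta_{kj},\qquad\zeta_{kj}=\lambda_{kj}\zeta+(\Delta\lambda_{kj})\pi_{kj}^+.$$

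Call level $j$ *active* for $k$ if $\lambda_{kj}$ or $\lambda_{kj}^+$ is nonzero. At inactive levels $\zeta_{kj}=0$. At active levels, $L$ is within a factor $8$ of $\delta_k$, and $|\Delta\lambda_{kj}|\le C\varepsilon/L$. Since $\pi_{kj}^+\le4L^{-n}$,

$$\sum_x\zeta_{kj}=\Delta\lambda_{kj},\qquad\|\zeta_{kj}\|_L\le\frac{C}{MJL^{n+1}}.\tag{7}$$

Let $j_k$ be the highest active level of $k$. If $j_k=j$, then $\sum_{i\le j}\zeta_{ki}$ has zero sum, because $\sum_i\lambda_{ki}$ is constant. Lemma 3.2 gives a flow $b_k$, supported within distance $CL$ of $p_k$, such that

$$Db_k=-\sum_{i\le j}\zeta_{ki},\qquad b_k\le\frac{C}{MJL^n}.\tag{8}$$

Define

$$B_j=\sum_{k:j_k=j}b_k,\qquad H_{j+1}=(1-A_j)H_j+B_j,\qquad e_{j+1}=-\sum_{k:j_k>j}\ \sum_{i\le j}\zeta_{ki}.$$

Then $e_j-\sum_k\zeta_{kj}=e_{j+1}+DB_j$. Together with (4), this proves the identity in (6) at level $j+1$.

**Step 3: Closing the induction.** By (3) and (8), $\widehat B_j\le C/M\le1$. Hence

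$$\operatorname{out}H_{j+1}\le(1-A_j)h_j+1=h_{j+1}.$$

An agent contributing to $e_{j+1}$ has an active level at most $j$ and another above $j$. All its active scales are therefore comparable to $L$. At most $CJL^n$ such agents contribute on a cube of side at most $2L$. By (7), $\|e_{j+1}\|_{2L}\le C/(ML)$.

Finally, $\widehat H_{j+1}\le\sum_{i\le j}\widehat B_i$. Fix a cube of side $\ell\le2L$.

- The levels with $L_i\le\ell$ involve at most $CJ\ell^n$ agents on this cube **in total**, by (3). Each agent's flow has total mass at most $C/(MJ)$, by (8). Together these levels contribute at most $C/M$ to the average.
- Each level with $L_i>\ell$ contributes at most $C/M$.

The average is thus at most $(C/M)(1+\log(2L/\ell))$. Multiplying by $(\ell/2L)^{1/2}$ gives $\|\widehat H_{j+1}\|_{2L}\le C/M$. A sufficiently large $M$ proves (6) at level $j+1$. ∎

From now on $M$ is fixed and absorbed into $C$.

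### 3.3 Coarse Center Dynamics

A flow does not distinguish agents, whereas the corridors do. We therefore collect agents with similar corridors into temporary groups, within which they are interchangeable.

The *address* of agent $k$ is the pair $(j,Q)$, where $L_j\le\delta_k<2L_j$ and $Q$ is the dyadic cube of side $L_j$ containing $p_k$. Let $z$ be the lowest corner of $Q$, and put $Q^*=z+\{-4L,\dots,4L-1\}^n$.

At level $j$, divide time into *rounds* of $K_1L$ steps and *epochs* of $K_2J$ rounds. The integer constants $K_1,K_2$ are chosen below. For each address and epoch there is a group. It is *open* during that epoch, *closing* during the next, and then expires. Its functions $\alpha,\pi,\zeta$ are those of the bump of width $1$ centered at $z$.

Each group has a weight $\omega$ and a density $\mu=\omega\pi$. At time zero, each agent is admitted to the open group at its address. We set $\omega$ equal to the number admitted and place at most $\lceil\mu(x)\rceil$ of them at site $x$. Later groups start with $\omega=0$. The following rules apply.

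1. **Release.** At the start of each round of its closing epoch, a group releases one member from every site that has one. It also records a *withdrawal* at each of $\min\{L^n,U\}$ distinct sites of $Q$. Here $U$ is its number of admissions minus its number of earlier withdrawals. A withdrawal is recorded whether or not the site is occupied.

2. **Transfer.** The agents released at a given level and round read their current addresses. Those with the same address receive destinations spread evenly over its cube. They travel during that round by Lemma 3.1. At the end of the round, they are admitted to the group then open at that address.

3. **Drift.** Each noninitial admission at $x$ adds $1/L$ to the group's source $\sigma(x)$ for the next $L$ steps. Each withdrawal subtracts $1/L$ in the same way. Set $\Delta\omega=\sum_x\sigma(x)$. Use Lemma 3.2 in $Q^*$ to solve
$$Db=\omega\zeta+(\Delta\omega)\pi^+-\sigma,$$
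and put $F=\omega\alpha H_j+b$. On each directed edge, request a number of moves equal to the increment of the integer part of the cumulative flow $F$. Each site serves its outgoing requests for as long as it has members of the group.

The rounding in Rule 3 is borrowed from discrete load balancing [13, 14]. Withdrawals come after all admissions and never outnumber them. Hence $\omega$ lies between zero and the number admitted so far. By (5),

$$\Delta\mu=DF+\sigma.\tag{9}$$

**Lemma 3.4.** For suitable $K_1,K_2$ and $\varepsilon\le1/(CJ)$, these rules define causal walks $X_k$ with load at most $CJ$ and $|X_k-p_k|\le C\delta_k$.

*Proof.* We require $\varepsilon\le\min\{1/(MJ),1/(16K_1K_2J)\}$. The constants $C$ below do not depend on $K_1$ or $K_2$.

**Step 1: Addresses remain accurate.** From the time an agent reads an address $(j,Q)$ until the group it joins expires,

$$3L/4\le\delta_k\le9L/4,\qquad|p_k-z|\le5L/4.\tag{10}$$

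We prove this by induction over the agent's addresses. By (10) for its previous group, its level changes by at most one. The transfer and the next two epochs therefore take at most $4K_1K_2JL$ steps. In that time $p_k$ and $\delta_k$ change by at most $L/4$. The initial address needs no transfer.

**Step 2: Transfers and flows are bounded.** Members of a group remain in $Q^*$, since $F$ is supported there. Each site lies in at most $C$ such cubes per level. Thus a level-$j$ round releases at most $C$ agents per site.

By (10), each released agent has displacement at most $CL$, and its new cube has side at least $L/2$. At most $CL^n$ of these agents share a new address, so each site is the destination of at most $C$ of them. Lemma 3.1 applies and fixes $K_1$. Transfers have load at most $C$ per level. Both members and transferring agents satisfy $|X_k-p_k|\le C\delta_k$.

A group receives agents from at most three levels. In any $L$ consecutive steps, it therefore records at most $C$ noninitial admissions and withdrawals per site. Hence $|\sigma|\le C/L$ and $|\Delta\omega|\le CL^{n-1}$.

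No agent is admitted twice to the same group. By (3) and (10), a group has at most $CJL^n$ admissions, so $\omega\le CJL^n$. Now (5) and Lemma 3.2 give $b\le C$. Consequently,

$$\operatorname{out}F\le\omega\alpha h_j+C=\mu+C.\tag{11}$$

**Step 3: Members follow the density.** Let $Y(x)$ count the group's members at $x$, after the current admissions and before the current releases. Introduce an integer counter $\nu(x)$, initially $\lceil\mu(x)\rceil+K_3$. Increase it for each noninitial admission and incoming request. Decrease it for each withdrawal and outgoing request, whether served or not.

The cumulative rounding error on an edge is less than one. At most $C$ events at a site are still being spread over time by $\sigma$. Thus (9) gives

$$|\nu-K_3-\mu|\le C,$$

with $C$ independent of $K_3$.

Let $d(x)$ be the number of outgoing requests and withdrawals in the current step. By (11), $d\le\mu+C$. Choose $K_3$ so that $d\le\nu$ always. If $Y\le\nu$, at most $(Y-d)_+\le\nu-d$ members remain at the site. The number arriving is at most the number of incoming requests and admissions. By induction,

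$$Y\le\nu\le\mu+C.\tag{12}$$

**Step 4: Groups empty before they expire.** After $CJ$ closing rounds, every admission has been matched by a withdrawal. One round later, $\omega$, $\sigma$ and $F$ are zero. By (12), another $C$ rounds release all remaining members. This fixes $K_2$.

**Step 5: Total load.** Suppose the bump of an unexpired level-$j$ group is positive at $x$. By (10), every agent admitted to it so far has $\lambda_{kj}\ge1/2$ and $\varphi_{kj}(x)=1$. Each such agent contributes at least $1/(CJL^n)$ to $A_j(x)$, by Lemma 3.3(a).

An agent has been admitted to at most two unexpired groups at that level, one for each of two epochs. Each group has $\alpha\le C/(JL^n)$ and weight at most its number of admissions. Therefore

$$\sum_{\text{level-}j\text{ groups}}\mu(x)\le CA_j(x)h_j(x).$$

By (12) and Step 2, the total load is at most $C\sum_j(A_jh_j+1)\le CJ$. ∎

### 3.4 Fine Center Dynamics

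We now reduce the load to a constant, while also respecting corridors narrower than a coarse cell.

**Lemma 3.5.** Let the data be $(1,\varepsilon)$-admissible, with $\delta_k\ge1$ and $\varepsilon\le1/(C\log n_a)$. Then there are causal walks $x_k$ with load at most $C$ and $|x_k-p_k|\le C\delta_k$.

*Proof.* Replace $\delta_k$ by $\min\{\delta_k,n_a\}$, which preserves (3). Put

$$m=\lceil(3+\log n_a)^{1/n}\rceil,\qquad J=m^n\le C\log n_a.$$

Divide time into periods of $K_4m$ steps, with $K_4$ chosen below. Sample $p_k/m$ and $\max\{\delta_k/m,2\}$ at the start of each period. These sampled data are $(J,K_4\varepsilon)$-admissible, with radii in $[2,2^{J-2}]$. We take $\varepsilon$ small enough that Lemma 3.4 applies and $K_4m\varepsilon\le1$. Let $X_k$ be the resulting coarse walks.

At the start of each period, assign goal sites as follows.

- If $\delta_k>m$, use the block $mX_k+\{0,\dots,m-1\}^n$. Spread these agents evenly within each block. This gives at most $CJ/m^n=C$ goals per site.
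- If $\delta_k\le m$, use the dyadic cube containing $p_k$ whose side satisfies $L\le\delta_k<2L$. Process cubes from small to large, allowing $2^n$ of these goals per site. By (3), at most $(2L)^n$ agents belong to a cube and its subcubes, so there is always room.

Every goal is within $C\delta_k$ of $p_k$. Consecutive goals differ by at most $C\min\{\delta_k,m\}$. Indeed, if the first case applies at both times, the blocks are equal or adjacent. Otherwise $\delta_k\le m+1$ at both times, and both goals are within $C\delta_k$ of the plan.

Start the agents at their first goals. In each later period, split them into batches according to $i=\lfloor\log\min\{\delta_k,m\}\rfloor$. Move the batches one after another using Lemma 3.1. This takes $\sum_{2^i\le m}C2^i\le Cm$ steps, which fixes $K_4$.

At any time, an agent is at its old goal, at its new goal, or in the moving batch. The load is therefore at most $C$. The deviation bound follows from Lemma 3.1, since $\delta_k\ge1$ and the data change by at most one per period. ∎

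### 3.5 Theoretical Guarantee of Corridor Containment

Part (iv) of the next theorem will be used to handle obstacles.

**Theorem 3.6.** There are constants $\Lambda\ge2$ and $C$, depending only on $n\ge2$, with the following property. For any $\Lambda r$-packed family of $n_a\ge2$ $V$-corridors, a deterministic causal rule produces $C^1$ centers $c_k$ such that, for all $t\ge0$:

(i) $\mathcal B(c_k(t),r)\subseteq W_k(t)$;

(ii) $\|c_k(t)-c_l(t)\|>2r$ for $k\ne l$;

(iii) $\|\dot c_k(t)\|\le CV\log n_a$;

(iv) given any $V$-Lipschitz curves $o_j$, the rule also produces $C^1$ *markers* $\hat o_j$ that obey the speed bound in (iii) and satisfy $\|\hat o_j-o_j\|\le\Lambda r$ and $\|\hat o_j-c_k\|>2r$.

*Proof.* **Step 1: Scaling.** Let $\varepsilon=1/(C\log n_a)\le1$ be as in Lemma 3.5. For a constant $C_1\ge1$ to be fixed, put

$$\ell=\frac{\Lambda r}{2C_1+\sqrt n},\qquad\theta=\frac{\varepsilon\ell}{V}.$$

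Sample $p_k/\ell$ and $\delta_k'=\delta_k/(2C_1\ell)$ at multiples of $\theta$. The corridors counted in (3) lie in a ball of radius $(2C_1+\sqrt n)S\ell=S\Lambda r$. By (2), the sampled data are $(1,\varepsilon)$-admissible. Applying (2) to $W_k$ itself gives $\delta_k\ge\Lambda r$, so $\delta_k'\ge1$.

Lemma 3.5 gives walks with load at most an integer $K=K(n)$. We execute lattice step $i\to i+1$ during $[(i+1)\theta,(i+2)\theta]$, which preserves causality.

**Step 2: Continuous motion.** Represent site $x$ by the cell $\ell(x+[0,1)^n)$. Choose an integer $K'$ with $(K')^n\ge2K+1$, and put $d=\ell/K'$. Call the points of $d\mathbb Z^n$ *spots*. Reserve the lowest corner of each cell for markers. Agents rest at distinct unreserved spots of their cells.

Divide each step into $4^nK+1$ equal slots. Number the agents in each cell from $1$ to at most $K$. Assign one slot to each pair consisting of a number and a residue class of cells modulo $4$. In its slot, an agent that must move goes to a free unreserved spot of its next cell. Such a spot exists because at most $2K$ agents use that cell during the step.

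To move from spot $a$ to spot $b$, go straight to $a+\frac d2\mathbf1$. Then change one coordinate at a time until reaching $b+\frac d2\mathbf1$, and go straight to $b$. This path stays at distance at least $d/2$ from every other spot. On its middle part, this holds because $n\ge2$, so some coordinate is always an odd multiple of $d/2$. Agents moving in the same slot remain separated by a full cell.

In the last slot all agents rest. Each marker uses the same kind of path to reach the reserved spot of the cell containing the latest sample of $o_j$. Markers initially occupy the corresponding spots for time zero.

Traverse every segment with a $C^1$ time profile whose velocity vanishes at both ends. All speeds are at most $C\ell/\theta\le CV\log n_a$.

**Step 3: Constants.** The construction gives $\|c_k-p_k\|\le C\ell\delta_k'$ and $\|\hat o_j-o_j\|\le C\ell$, with $C$ independent of $C_1$ and $\Lambda$. Choose $C_1\ge C$. Then $\|c_k-p_k\|\le\delta_k/2$ and $\|\hat o_j-o_j\|\le\Lambda r$. Since $r\le\delta_k/2$, part (i) follows.

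Finally, choose $\Lambda>4K'(2C_1+\sqrt n)$. Then $d/2>2r$, which proves both separation claims. ∎

### 3.6 Theoretical Guarantee of TRAS Satisfaction

We choose corridors that are narrow at departure and at the deadline, and whose largest width increases with social rank. We then expand each marker into a hole containing its obstacle. Transformations between point and ball obstacles are familiar in navigation [15].

**Theorem 3.7.** Under Assumption 2, let

$$0<r\le\frac{\gamma^2}{1344\,\Lambda(\gamma+R)}.$$

A deterministic causal rule produces tubes $\Gamma_k(t)=\mathcal B(c_k(t),r)$, with $c_k\in C^1$ and $c_k(0)=\xi_k$, such that:

(i) $\Gamma_k(0)\subseteq\mathbf S_k$, and $\Gamma_k(t)\subseteq\mathbf T_k$ for all $t\ge t_k$;

(ii) $\Gamma_k(t)\cap\mathbf U(t)=\emptyset$ for all $t$;

(iii) $\Gamma_k(t)\cap\Gamma_l(t)=\emptyset$ for all $t$ and $k\ne l$;

(iv) the radius is constant and $\|\dot c_k\|\le C(1+R/r)V\log n_a$;

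(v) $\Gamma_k(t)\subseteq\mathcal B\big(p_k(t),\,R+C(1+R/\gamma)\,r\,q_k^{1/n}\big)$ for all $t$.

*Proof.* Put

$$\kappa=\frac{\gamma}{8(\gamma+R)},\qquad\hat r=\frac r\kappa,\qquad\delta_0=6\Lambda\hat r\le\frac\gamma{28}.$$

**Step 1: Social corridors.** Use the given plans with radii

$$\delta_k(t)=\min\big\{\delta_0q_k^{1/n},\ \delta_0+Vt,\ \delta_0+V(t_k-t)_+\big\}.\tag{13}$$

If $W_k(t)\subseteq\mathcal B(x,S)$, then $S\ge\delta_0$ and one of the three terms in (13) is at most $S$.

In the first case $q_k\le(S/\delta_0)^n$, which holds for at most $(S/\delta_0)^n$ agents. In the second case $\xi_k\in\mathcal B(x,2S)$. The balls $\mathcal B(\xi_k,\delta_0)$ are disjoint, so there are at most $(3S/\delta_0)^n$ such agents. The third case is the same with $\eta_k$ in place of $\xi_k$.

The total is at most $(6S/\delta_0)^n$, so the corridors are $\Lambda\hat r$-packed. Theorem 3.6, applied with radius $\hat r$, gives centers $\hat c_k$ and obstacle markers $\hat o_j$.

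**Step 2: Making room for obstacles.** Let $\bar R_j(t)$ be the average of $R_j$ over $[t-\hat r/V,t]$, extending $R_j$ constantly to negative times. It is $C^1$ and $V$-Lipschitz, with $|\bar R_j-R_j|\le\hat r$ and $\bar R_j\le R$.

Let $\chi(v)$ equal $0$ for $v\le-\hat r$, $(v+\hat r)^2/(4\hat r)$ for $|v|\le\hat r$, and $v$ for $v\ge\hat r$. Then $\chi\in C^1$, $0\le\chi'\le1$ and $\chi(v)\ge v$. Define

$$a_j=\frac{\bar R_j+2\delta_0}{1-\kappa},\qquad\psi_j(\rho)=(1-\kappa)\chi(a_j-\rho),$$

$$\Phi_t(x)=x+\sum_j\psi_j(\|x-\hat o_j\|)\frac{x-\hat o_j}{\|x-\hat o_j\|}.$$

The $j$th summand vanishes outside the *zone* $\mathcal B(\hat o_j,a_j+\hat r)$. Since

$$a_j\le(1+2\kappa)(R_j+3\delta_0)\le R_j+\gamma/4+4\delta_0,$$

this zone lies within distance $\gamma/4+5\delta_0<\gamma/2$ of obstacle $j$. The zones are therefore disjoint.

The radial map $\rho\mapsto\rho+\psi_j(\rho)$ is increasing and fixes the zone's boundary. Its values are at least $\bar R_j+2\delta_0$. Thus points in a zone stay in that zone, and for every $x$ other than a marker,

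$$\|\Phi_t(x)-o_j\|\ge\bar R_j+2\delta_0-\Lambda\hat r>R_j+r.\tag{14}$$

Away from the markers, the Jacobian of $\Phi_t$ is symmetric. Its eigenvalues in zone $j$ are $1+\psi_j'\ge\kappa$ and $1+\psi_j/\rho\ge1$, and it is the identity elsewhere. Integration along a segment that misses the markers gives

$$\langle\Phi_t(x)-\Phi_t(y),x-y\rangle\ge\kappa\|x-y\|^2.\tag{15}$$

Since $n\ge2$, continuity extends (15) to all pairs of nonmarker points.

For $t\ge\delta_0/V$, set $c_k=\Phi_t(\hat c_k)$. Then (14) proves (ii). By (15), $\|c_k-c_l\|>2\kappa\hat r=2r$, which proves (iii).

We have $0\le\psi_j\le R+2\delta_0$, so

$$\Gamma_k(t)\subseteq\mathcal B\big(p_k(t),R+3\delta_0q_k^{1/n}\big).$$

This proves (v). Differentiating $\Phi_t(\hat c_k)$ and using $\|\hat c_k-\hat o_j\|>2\hat r$ proves (iv). If also $t\ge t_k$, then $W_k=\mathcal B(\eta_k,\delta_0)$ misses every zone. Hence $c_k=\hat c_k$ and $\Gamma_k(t)\subseteq\mathbf T_k$.

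**Step 3: Departure.** For $0\le t\le\delta_0/V$, the corridor $W_k$ lies in $\mathcal B(\xi_k,3\delta_0)$. These balls are disjoint and remain at distance at least $\gamma-5\delta_0>\gamma/2$ from the obstacles. In particular, $\Phi_t$ is the identity on them.

On this interval, set $c_k=(1-\beta)\xi_k+\beta\hat c_k$, where $\beta=3v^2-2v^3$ and $v=Vt/\delta_0$. This joins the later motion in a $C^1$ manner and adds at most $CV$ to the speed. By convexity, $\Gamma_k$ lies in both $\mathcal B(\xi_k,3\delta_0)$ and $\mathcal B(p_k,3\delta_0)$. All five claims therefore hold on this interval too, including when $t_k<\delta_0/V$. ∎

**Remark 3.8 (Information used).** At any site, $h_j$ and $H_j$ depend only on corridors of scale $O(L_j)$ within distance $O(L_j)$. By (10), the agents admitted to a group stay nearby and can keep its records. Lemma 3.1 operates tile by tile. In Theorem 3.6, agent $k$ therefore needs messages over a range $O(\delta_k+r\log^{1/n}n_a)$. In Theorem 3.7, $r$ becomes $\hat r$, the range grows by $O(R)$, and obstacles are sensed within distance $O(\gamma)$. The agents share a clock, a coordinate frame and the value of $n_a$, and each knows its own rank. Communication delays are not modeled.

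## 4 Controller Synthesis

The tubes have constant radius and bounded center velocity, so a standard funnel recursion [16, 17] applies, as in [1]. We include the argument for completeness and omit the agent index.

Set $v_0=c$ and $\rho_1=r$. For $z=1,\dots,N$ and any gains $k_z>0$, define

$$e_z=\frac{x_z-v_{z-1}}{\rho_z},\qquad v_z=-\frac{k_ze_z}{1-\|e_z\|^2},\qquad u=v_N.\tag{16}$$

For $z\ge2$, choose the constants $\rho_z>\|x_z(0)-v_{z-1}(0)\|$ successively.

**Theorem 4.1.** Under Assumptions 1 and 2, with the tubes of Theorem 3.7, the closed loop (1), (16) has a global solution with bounded states and inputs. Moreover, $y_k(t)\in\Gamma_k(t)$ for all $k,t$. The team thus satisfies the TRAS task and the deviation bound (v).

*Proof.* Consider the maximal solution in the open set where all $\|e_z\|<1$. By Theorem 3.7, $v_0$ and $\dot v_0$ are bounded.

Suppose $v_0,\dots,v_{z-1}$ and $\dot v_{z-1}$ are bounded. Then $x_1,\dots,x_z$ are bounded, and so are $f_z$ and $g_z$ along the solution. The difference $x_{z+1}-v_z$ is also bounded, and is zero when $z=N$. Hence $\rho_z\dot e_z-g_zv_z$ is bounded by some $K$. Almost everywhere,

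$$\rho_ze_z^\top\dot e_z\le-\frac{k_z\underline g\|e_z\|^2}{1-\|e_z\|^2}+K\|e_z\|.$$

The right side is negative near $\|e_z\|=1$, so $\sup\|e_z\|<1$. It follows in turn that $v_z$, $\dot e_z$ and $\dot v_z$ are bounded.

By induction, on finite time intervals the solution stays in a compact subset of its domain. It is therefore global, and $\|e_1\|<1$ gives containment. ∎

## 5 Case Studies

We examine two analytical scenarios. Their conclusions apply to every tube design, including centralized designs that know the future.

### 5.1 A Common Meeting Point

**Proposition 5.1.** If disjoint tubes of radius $r$ lie in the corridors, then the corridors are $r$-packed.

Moreover, suppose a design guarantees $\Gamma_k(t)\subseteq\mathcal B(p_k(t),D_k)$ for every task satisfying Assumption 2, where $s_l\le s_k$ implies $D_l\le D_k$. Then

$$D_k\ge\max\{R,\,rq_k^{1/n}\}.$$

*Proof.* By volume, a ball of radius $S$ contains at most $(S/r)^n$ disjoint balls of radius $r$. This proves the first claim.

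For the second, take deadlines long enough for all plans to meet at one point at one time. The $q_k$ agents with $s_l\le s_k$ then have their tubes in one ball of radius $D_k$. Hence $D_k\ge rq_k^{1/n}$. A plan through the center of an obstacle of radius $R$ forces $D_k\ge R$. ∎

When $R=O(\gamma)$, Theorem 3.7(v) is therefore within a constant factor of every such guarantee, for all agents at once.

### 5.2 Traffic at Many Scales

**Theorem 5.2.** For every $\Lambda'\ge1$ and $n_a\ge2$, there is a $\Lambda'r$-packed family of $n_a$ $V$-corridors with constant radii and the following property. Any disjoint tubes of radius $r$ inside them, with $v$-Lipschitz centers, satisfy

$$v\ge\frac{V\log n_a}{C(\Lambda')^n}.$$

*Proof.* Put $a=3\Lambda'r$, $I=\lfloor(\log n_a-1)/n\rfloor$ and $S=2^Ia$. For each $i=0,\dots,I$ and each

$$y\in(2^ia\mathbb Z\cap[0,S))^{n-1},$$

create $2^{in}$ corridors of radius $2^ia$ centered at $(b_i(t),y)$. Here $b_i$ starts at $-2^{i+1}a$ and oscillates between $\pm2^{i+1}a$ at speed $V$.

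Level $i$ has $2^{I(n-1)+i}$ agents, so there are fewer than $2^{In+1}\le n_a$ in total. A ball of radius $\rho$ contains at most

$$\sum_{i:\,2^ia\le\rho}2^{in}\Big(\frac{3\rho}{2^ia}\Big)^{n-1}\le\Big(\frac{3\rho}{a}\Big)^n$$

corridors. The family is thus $\Lambda'r$-packed. Give the remaining agents stationary corridors of radius $a$, far enough from these and from each other to preserve packing.

During $[0,4S/V]$, every level-$i$ tube center crosses the slab $|x_1|\le r$ at least $2^{I-i}$ times. Each level therefore produces at least $2^{In}=(S/a)^n$ crossings. The total distance traveled by centers inside the slab is at least $2r(I+1)(S/a)^n$.

Any of these tubes whose center is in the slab lies in $[-2r,2r]\times[-S,2S]^{n-1}$. By volume, at most $C(S/r)^{n-1}$ centers are there at once. Hence

$$v\cdot\frac{4S}{V}\cdot C(S/r)^{n-1}\ge2r(I+1)(S/a)^n.$$

The result follows from $I+1\ge(\log n_a)/(n+1)$. ∎

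### 5.3 Comparative Study

| Result | Setting | Main hypothesis | Individual deviation | Speed |
|---|---|---|---|---|
| [1, Theorem 3.1] | Online, moving balls | Separation, and closed-loop clearance at the deadline | No bound stated | No explicit bound |
| [9] | Offline, obstacle-free plane | Separated starts and targets | No individual limits prescribed | Constant stretch for a common deadline |
| Theorem 3.6 | Online, Lipschitz ball corridors | Packing, necessary up to a constant | Prescribed $\delta_k(t)$ | $\Theta(V\log n_a)$ in the worst case |
| Theorem 3.7 | Online, separated moving balls | Assumption 2 | $R+O((1+R/\gamma)rq_k^{1/n})$ | $O((1+R/r)V\log n_a)$ |

## 6 Conclusion

Up to a dimensional constant in the tube radius, an instantaneous volume count determines whether disjoint tubes can follow Lipschitz ball corridors in real time. The worst-case speed needed is $\Theta(V\log n_a)$. Among separated moving balls, this gives prescribed-time reach-avoid-stay control without assumptions on the closed-loop trajectory, together with a deviation guarantee determined by social rank.

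Several limitations remain. The constants are large, the design has not been tested experimentally, and hard input limits are not enforced. The speed lower bound concerns general corridors. We do not know whether the logarithm is needed for the particular corridors (13), or whether the factor $1+R/r$ in Theorem 3.7 can be removed.
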